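# A short proof of the error-magnitude rates for ridge deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When the error distribution in a deconvolution problem is unknown, it can be estimated from a sample of pure noise. Wang and Ye (2012) bounded the mean integrated squared error of a ridge-based kernel estimator in this setting, in terms of the two sample sizes and the error magnitude. Their theorems concern bounded densities in an $L^2$-Hölder class, kernels of matching order with suitably decaying Fourier transforms, and ordinary smooth or supersmooth errors whose characteristic function has no zeros. We give a short, self-contained proof of both theorems, with the same estimator, bandwidths and rates. The random part of the error is controlled by one deterministic inequality and a fourth moment. The proof needs no splitting into events, no tail bound and no result on deconvolution with known error.

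**Keywords:** deconvolution; unknown error; error magnitude; ridge regularization; empirical characteristic function

## 1. Introduction

Density deconvolution is the problem of recovering the density $f_X$ of a random variable $X$ that can only be measured with error. The data are independent copies

$$W_j=X_j+U_j,\qquad 1\le j\le n, \tag{1}$$

of $W=X+U$, where the error $U$ is independent of $X$. The characteristic functions then satisfy $\varphi_W=\varphi_X\varphi_U$. If $\varphi_U$ is known, one divides the empirical characteristic function $\hat\varphi_W(t)=n^{-1}\sum_j e^{itW_j}$ by $\varphi_U(t)$, damps the high frequencies with a kernel, and inverts the Fourier transform. This method and its rates go back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991a,b). Delaigle (2008) described how the rates improve when the error variance tends to zero with the sample size.

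If $\varphi_U$ is unknown but independent copies $U'_1,\dots,U'_m$ of $U$ are available, it can be estimated by $\hat\varphi_U(t)=m^{-1}\sum_k e^{itU'_k}$. The denominator is now random and may be close to zero. Neumann (1997) discarded the frequencies at which $|\hat\varphi_U|$ falls below $m^{-1/2}$. Threshold methods were developed further by Johannes (2009), Comte and Lacour (2011) and Johannes and Schwarz (2013), and recently for multiplicative errors by Johannes and Siebel (2026). Ridge methods instead keep the denominator away from zero; see Hall and Meister (2007), Hall and Qiu (2007) and Meister (2009).

Wang and Ye (2012) extended Delaigle's rates to a ridge-based kernel estimator with unknown error. Their proof, the only one we know of, compares this estimator with the one that uses the true $\varphi_U$. It factorizes the expected squared difference using the independence of the two samples, and then splits according to whether $|\hat\varphi_U|\ge m^{-1/2}$. One piece is treated by a moment expansion for $1/\hat\varphi_U$, and the other by the method of Neumann (1997, Lemma 2.1). The known-error estimator is handled by adapting Delaigle (2008, Theorem 2.1).

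In this paper we compare the ridge quotient directly with $\varphi_X$. An algebraic identity gives one inequality, (7) below, which holds for every realization of the data and replaces the factorization, the splitting and the treatment of both pieces. The intermediate estimator is not needed either.

The theorems are Wang and Ye's, and our contribution is this shorter route to them. Two of its ingredients are familiar. Trading $|\varphi_U|$ for $|\hat\varphi_U|$ by the triangle inequality, at the price of a higher moment, is a device used for threshold estimators by Johannes (2009) and Johannes and Schwarz (2013). The bias bound is a Fourier version of the classical Taylor argument; see Tsybakov (2009, Section 1.2). Both are proved here in full.

Section 2 defines the estimator and states the two theorems. Section 3 contains the proofs.

## 2. The estimator and its rates of convergence

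Let $K$ be a kernel with Fourier transform $\varphi_K(t)=\int e^{ity}K(y)\,dy$, and let $h>0$ be a bandwidth. The estimator of Wang and Ye (2012) is

$$\hat f(x)=\frac1{2\pi}\int e^{-itx}\varphi_K(ht)\,\hat q(t)\,dt,\qquad 
\hat q(t)=\frac{\hat\varphi_W(t)\,\hat\varphi_U(-t)}{\max\{|\hat\varphi_U(t)|^2,\,m^{-1}\}}. \tag{2}$$

Our kernels belong to $L^2$, and $|\hat q|\le\sqrt m$. Hence (2) is always defined as an inverse Fourier transform in $L^2$.

To describe the error magnitude, write $U=\sigma Z$. The law of $Z$ is fixed and unknown, while $\sigma>0$ may depend on $n$ and $m$. We assume throughout that $\varphi_Z$ has no real zeros. The error is called *ordinary smooth* of order $\beta$ if

$$|\varphi_Z(t)|\ge d_0|t|^{-\beta}\qquad\text{for }|t|>Q,$$

and *supersmooth* of order $\beta$ if

$$|\varphi_Z(t)|\ge d_0|t|^{\beta_0}\exp(-|t|^\beta/\gamma)\qquad\text{for }|t|>Q.$$

Here $d_0,\beta,\gamma,Q$ are positive and $\beta_0$ is real. The usual definitions also include upper bounds on $|\varphi_Z|$, which we do not need.

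Fix an integer $\nu\ge0$ and numbers $\alpha\in[0,1)$ and $B>0$. The class $\mathcal F_{\nu,\alpha,B}$ consists of the densities $f\le B$ such that

$$\Big(\int|f^{(\nu)}(x+\delta)-f^{(\nu)}(x)|^2dx\Big)^{1/2}\le B|\delta|^\alpha\qquad\text{for all }\delta\ne0,$$

where derivatives may be taken in the weak sense. We put

$$s=\nu+\alpha,\qquad N=\min\{n,m\},\qquad 
\mathcal R=\sup_{f_X\in\mathcal F_{\nu,\alpha,B}}\mathbb E\int|\hat f(x)-f_X(x)|^2dx.$$

Limits are taken as $N\to\infty$. We write $b\asymp c$ if $b/c$ is bounded away from zero and infinity, and $b\gg c$ if $b/c\to\infty$.

Both theorems use the following condition.

**(A)** $K$ is bounded, $\int(1+|y|^s)|K(y)|\,dy<\infty$, $\varphi_K(0)=1$, and $\varphi_K(t)=1+O(|t|^s)$ as $t\to0$.

In particular, $K$ and $\varphi_K$ belong to $L^2$. For ordinary smooth errors we also require:

**(B)** $\int|t|^{2\beta}|\varphi_K(t)|^2dt<\infty$.

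**Theorem 2.1** (Wang and Ye 2012). *Let $Z$ be ordinary smooth of order $\beta$, and let (A) and (B) hold.*

*(i) If $\sigma=O(N^{-1/(2s+1)})$ and $h\asymp N^{-1/(2s+1)}$, then*

$$\mathcal R=O\big(N^{-2s/(2s+1)}\big).$$

*(ii) If $\sigma\gg N^{-1/(2s+1)}$ and $h\asymp\sigma^{2\beta/(2s+2\beta+1)}N^{-1/(2s+2\beta+1)}$, then*

$$\mathcal R=O\big(\sigma^{4\beta s/(2s+2\beta+1)}N^{-2s/(2s+2\beta+1)}\big).$$

For supersmooth errors, (B) is replaced by:

**(C)** $\varphi_K(t)=0$ for $|t|>1$.

**Theorem 2.2** (Wang and Ye 2012). *Let $Z$ be supersmooth of order $\beta$, and let (A) and (C) hold.*

*(i) If $\sigma=O(N^{-1/(2s+1)})$ and $h\asymp N^{-1/(2s+1)}$, then*

$$\mathcal R=O\big(N^{-2s/(2s+1)}\big).$$

*(ii) Fix $0<D<2s+1$. If $\sigma=aN^{-1/(2s+1)}$ with $a=a(n,m)\to\infty$, and $h=\{2/(\gamma D)\}^{1/\beta}\sigma(\log a)^{-1/\beta}$, then*

$$\mathcal R=O\big(\sigma^{2s}(\log a)^{-2s/\beta}\big).$$

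These statements contain the original ones. Wang and Ye also assume that $\operatorname{Var}Z=1$, that $K$ is continuous and symmetric with a finite absolute moment of order $\nu+2\alpha$, that a further integrability condition holds in (C), and that $a=o(N^{1/(2s+1)})$. None of this is used below. As in the upper bounds of Johannes (2009), the two samples need not be independent of each other.

There is a further reason to avoid the expansion of $\mathbb E|\hat\varphi_U^{-1}-\varphi_U^{-1}|^2$ in equation (7) of Wang and Ye (2012): this expectation can be infinite. Let $U$ be normal, $t\ne0$ and $m\ge3$. The map $(z_1,\dots,z_m)\mapsto m^{-1}\sum_k e^{itz_k}$ vanishes at $z_k=2\pi k/(mt)$ and has real rank two there. The sample has a positive continuous density, so $\mathbb P(|\hat\varphi_U(t)|\le\varepsilon)\ge c\varepsilon^2$ for some $c>0$ and all small $\varepsilon$. Hence $\mathbb E|\hat\varphi_U(t)|^{-2}=\infty$. Their argument needs only a truncated version of the expectation, so it can be repaired with Neumann's lemma. The proof below does not involve this quantity.

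## 3. Proofs

We bound the random error and the bias, and then combine them into one risk bound that gives both theorems. The letter $C$ denotes constants depending only on $K,\nu,\alpha,B$ and the law of $Z$.

**The random error.** We show that for all $t$, $n$ and $m$,

$$|\varphi_U(t)|^2\;\mathbb E|\hat q(t)-\varphi_X(t)|^2\le\frac{144}{N}. \tag{3}$$

Fix $t$, and write $u,v,w,\hat u,\hat w,\hat q$ for the values at $t$ of $\varphi_U,\varphi_X,\varphi_W,\hat\varphi_U,\hat\varphi_W,\hat q$. Thus $w=uv$ and $|v|\le1$. Put

$$M=\max\{|\hat u|,m^{-1/2}\},\qquad T=1+\sqrt m\,|\hat u-u|.$$

Since $M^2\hat q=\hat w\,\overline{\hat u}$, we have the identity

$$M^2(\hat q-v)=\overline{\hat u}\,\{(\hat w-w)-v(\hat u-u)\}-v\,(M^2-|\hat u|^2). \tag{4}$$

Here $|\hat u|\le M$ and $0\le M^2-|\hat u|^2\le m^{-1}\le Mm^{-1/2}$. Taking absolute values and dividing by $M$ gives

$$M|\hat q-v|\le|\hat w-w|+T/\sqrt m. \tag{5}$$

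Also, because $M\sqrt m\ge1$,

$$|u|\le|\hat u|+|\hat u-u|\le MT. \tag{6}$$

Combining (5) and (6) eliminates the random denominator:

$$|u|\,|\hat q-v|\le T\,|\hat w-w|+T^2/\sqrt m. \tag{7}$$

Each of $\hat w-w$ and $\hat u-u$ is an average of independent centered variables $\xi_1,\dots,\xi_k$ with $|\xi_j|\le2$ and $\mathbb E|\xi_j|^2\le1$. In the expansion of $\mathbb E|\sum_j\xi_j|^4$, a term vanishes if some index occurs exactly once. There remain $k$ terms bounded by $4$ and $3k(k-1)$ terms bounded by $1$, so the total is at most $4k^2$. Writing $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, we obtain

$$\|\hat w-w\|_4\le\sqrt{2/n},\qquad \|T\|_4\le1+\sqrt2.$$

By (7) and the Cauchy–Schwarz inequality,

$$|u|\,\|\hat q-v\|_2\le\|T\|_4\|\hat w-w\|_4+\frac{\|T\|_4^2}{\sqrt m}\le\frac6{\sqrt n}+\frac6{\sqrt m}\le\frac{12}{\sqrt N}.$$

This proves (3).

**The bias.** For functions of $t$, write $\|g\|^2=(2\pi)^{-1}\int|g(t)|^2dt$. We show that for all $h>0$ and $f_X\in\mathcal F_{\nu,\alpha,B}$,

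$$\|\{\varphi_K(ht)-1\}\varphi_X\|\le Ch^s. \tag{8}$$

By Plancherel's identity, the definition of the class gives $\|t^\nu(e^{i\delta t}-1)\varphi_X\|^2\le B^2\delta^{2\alpha}$ for $\delta>0$. Put $\delta=\lambda y$ with $\lambda>0$, and integrate against $e^{-y}dy$ over $y>0$. Since

$$\int_0^\infty|e^{i\lambda yt}-1|^2e^{-y}dy=\frac{2\lambda^2t^2}{1+\lambda^2t^2}\ge\min\{1,\lambda^2t^2\}$$

and $\Gamma(1+2\alpha)\le2$, we get

$$\big\|t^\nu\min\{1,\lambda|t|\}\,\varphi_X\big\|\le\sqrt2\,B\lambda^\alpha. \tag{9}$$

If $\alpha=0$, let $\lambda\uparrow\infty$ in (9) to get $\|t^\nu\varphi_X\|\le\sqrt2B$. Since $\varphi_K$ is bounded, (A) gives $|\varphi_K(t)-1|\le C|t|^\nu$ for all real $t$, and (8) follows.

If $\alpha>0$, then by (A) the function $\varphi_K$ is $\nu$ times continuously differentiable and $\varphi_K(t)-1=o(|t|^\nu)$ at zero. Hence $\int y^jK(y)\,dy=0$ for $1\le j\le\nu$. Repeated integration of $|e^{iz}-1|\le2\min\{1,|z|\}$ gives the Taylor bound

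$$\Big|e^{iz}-\sum_{j=0}^\nu\frac{(iz)^j}{j!}\Big|\le2|z|^\nu\min\{1,|z|\},\qquad z\in\mathbb R.$$

Therefore

$$|\varphi_K(ht)-1|\le2\int|K(y)|\,|hyt|^\nu\min\{1,|hyt|\}\,dy.$$

Minkowski's integral inequality and (9), with $\lambda=h|y|$, bound the left side of (8) by $2\sqrt2\,Bh^s\int|y|^s|K(y)|\,dy$. This proves (8).

**The risk.** The Fourier transform of $\hat f-f_X$ is

$$\varphi_K(ht)\{\hat q(t)-\varphi_X(t)\}+\{\varphi_K(ht)-1\}\varphi_X(t).$$

Apply Plancherel's identity, (3) and (8), and use $\varphi_U(t)=\varphi_Z(\sigma t)$. With $r=\sigma/h$, the result is

$$\mathcal R\le C\Big\{h^{2s}+\frac{V(r)}{Nh}\Big\},\qquad V(r)=\int\frac{|\varphi_K(t)|^2}{|\varphi_Z(rt)|^2}\,dt. \tag{10}$$

In all four assertions of the theorems, the stated rate has the order of $h^{2s}$. It therefore suffices to check that

$$V(r)=O(Nh^{2s+1}). \tag{11}$$

We shall use that $|\varphi_Z|$ is bounded away from zero on $[-Q,Q]$, since it is continuous and has no zeros.

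### Proof of Theorem 2.1

We have $|\varphi_Z(t)|^{-2}\le C(1+|t|^{2\beta})$ for all $t$. By (B) and $\varphi_K\in L^2$,

$$V(r)\le C(1+r^{2\beta}).$$

(i) Here $r=O(1)$ and $Nh^{2s+1}\asymp1$, so (11) holds.

(ii) The choice $h^{2s+2\beta+1}\asymp\sigma^{2\beta}/N$ gives

$$Nh^{2s+1}\asymp r^{2\beta},\qquad r^{2s+2\beta+1}\asymp N\sigma^{2s+1}\to\infty.$$

Thus $r\to\infty$ and $V(r)=O(r^{2\beta})$, which is (11). ∎

### Proof of Theorem 2.2

We have $|\varphi_Z(t)|^{-2}\le C(1+|t|)^{2|\beta_0|}\exp(2|t|^\beta/\gamma)$ for all $t$. The right side increases with $|t|$, so (C) gives

$$V(r)\le C(1+r)^{2|\beta_0|}\exp(2r^\beta/\gamma).$$

(i) Again $r=O(1)$ and $Nh^{2s+1}\asymp1$, so (11) holds.

(ii) The choices of $\sigma$ and $h$ give $2r^\beta/\gamma=D\log a$ and $Nh^{2s+1}=(a/r)^{2s+1}$. Hence

$$\frac{V(r)}{Nh^{2s+1}}\le C(1+r)^{2|\beta_0|+2s+1}\,a^{D-2s-1}\to0,$$

because $r$ is a constant multiple of $(\log a)^{1/\beta}$ and $D<2s+1$. This gives (11). ∎
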